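\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{e}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\esssup}{ess\,sup}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}{Example}
\numberwithin{equation}{section}

\title{Time Consistent Multivariate Risk Allocations\\ and their Recursive Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

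\begin{document}
\maketitle

\begin{abstract}
We determine all normalized, law invariant and cash invariant rules for allocating capital among $d$ portfolios with bounded losses that are time consistent in an atomless two-period model. No monotonicity, convexity or continuity is assumed. Every such rule is the direct sum of a worst case rule and of $\log E[\exp X]$, where $\exp$ and $\log$ are taken in a commutative associative algebra with real spectrum. The case $d=1$ contains the theorem of Kupper and Schachermayer. We then study multivariate optimized certainty equivalents with a finite, nondecreasing and strictly convex loss function. Their allocation is time consistent exactly when the loss is an affine function plus $d$ exponentials. The allocation and the risk measure can be computed together by backward recursion in exactly one more case, that of a constant plus $d+1$ exponentials with affinely independent exponents.
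\end{abstract}

\noindent{\bf Keywords}: Multivariate risk measures, risk allocations, time consistency, law invariance, optimized certainty equivalent, commutative algebras.

\section*{Introduction}

Capital requirements are recomputed whenever new information arrives. It is therefore natural to ask that the capital needed today for a future loss be the capital needed today to meet tomorrow's requirement for that loss. This property is called time consistency. For the monetary risk measures that grew out of the work of \citet{artzner}, it is very restrictive once the requirement depends only on the law of the loss. After an early result of \citet{gerber} on premium principles, \citet{ks} proved that a law invariant, time consistent and relevant dynamic risk measure is entropic, the mean and the worst case being limiting cases. A two-period version was recently obtained by \citet{bps}. These results rest on monotonicity and on the order of the real line.

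For a system of $d$ institutions, the quantity that is carried from one date to the next is a vector, since each institution has to hold its own capital. \citet{armenti} and \citet{biagini} obtain such risk allocations by minimizing the total capital under an acceptability constraint. \citet{kmt} obtain them as the minimizers in a multivariate optimized certainty equivalent (OCE), which extends the univariate notion studied by \citet{bental}, and they compute them by stochastic algorithms. These constructions are static. This raises two questions. Which allocation rules can be used consistently over time? And when the allocation alone is not enough, what else must be recorded in order to compute it backward in time?

Several partial answers are known. \citet{hoffmann} describe consistent law invariant families of monotone, real valued functionals of a random vector in terms of expected utilities. \citet{doldi} show that shortfall allocations satisfy a consistency relation for exponential utilities. \citet{mu} and \citet{whitmeyer} show that monotone real valued functionals which are additive for independent risks are mixtures of entropic ones. The difficulty with vector valued rules is that monotonicity is not available. A cash invariant rule that is monotone in every component treats each institution in isolation (see Remark \ref{remMon}, and \citet{ararat} for convex vector valued risk measures).

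We answer the first question completely, for law invariant and cash invariant rules on bounded losses in an atomless two-period model. Theorem \ref{main} states that a normalized rule is time consistent if and only if $\R^d$ splits into two subspaces such that the rule is a coordinatewise worst case on one of them, in a suitable basis, and is
$$X\longmapsto \log E[\exp X]$$
on the other, for a commutative associative product with real spectrum. Idempotent elements of the algebra give entropic risk measures. Nilpotent elements give Esscher premiums, covariances and higher cumulants, which do not occur in dimension one. We assume no monotonicity, convexity, relevance or continuity, so the theorem strengthens the results above even for $d=1$. It has two consequences for systemic risk. If the total capital is monotone, it is a sum of at most $d$ entropic risks of linearly independent portfolios. If $d\ge3$ and the rule is symmetric and charges nothing to an institution without losses, it ignores dependence altogether.

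We answer the second question for multivariate OCE with a finite, nondecreasing and strictly convex loss function. We find the exact dimension of the smallest continuous state that allows a backward recursion, and we list the losses for which the allocation and the risk measure form such a state. The exponential loss proposed by \citet{kmt} has a special place in this list. With a nonzero interaction term its allocation is not time consistent, but the single number $R(X)$ supplies all the missing information.

Some of our tools are classical. Abstract mixture operations were linearized by \citet{stone} and \citet{neumann}, and decomposed into convex pieces indexed by a semilattice by \citet{rs}. The link between invariant affine structures on $\R^d$ and commutative associative algebras is also known, see \citet{remm}. Real, tropical and infinitesimal components appear in a similar way in the work of \citet{fritz} on preordered semifields. Our task is to obtain the needed regularity from the axioms alone, and to prove that the worst case part splits off linearly.

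The paper is organized as follows. Section \ref{secAlloc} contains the classification and its consequences. Section \ref{secComp} deals with the recursive computation of multivariate OCE, and Section \ref{secEx} works out two examples. The classical theorems that we use are stated in the Appendix.

\section{Time consistent risk allocations}\label{secAlloc}

We work on $\Omega=[0,1]^2$ with the Lebesgue measure $P$. The $\sigma$-field $\cG$ generated by the first coordinate $\omega_1$ is the information available at the intermediate date. We write $L^\infty$ for the space of bounded $\R^d$-valued random vectors, $L^\infty(\cG)$ for the $\cG$-measurable ones, and $\cP$ for the set of compactly supported laws on $\R^d$. The canonical basis is $e_1,\dots,e_d$, and we set $\one=\sum_i e_i$ and $\sigma(x)=\sum_i x_i$. The vector $X\in L^\infty$ represents the \emph{losses} of $d$ portfolios, so it corresponds to $-X$ in \citet{kmt}. For a bounded real random variable $\xi$, we put
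$$\Ent_\gamma(\xi)=\frac1\gamma\log E[e^{\gamma\xi}].$$
For $\gamma=0$, $+\infty$ and $-\infty$, this means the mean, the essential supremum and the essential infimum.

\begin{Definition}
An allocation rule is a map $A:L^\infty\to\R^d$ such that:
\begin{enumerate}
\item $A(X)$ depends only on the law $\mu$ of $X$. We also denote it by $A(\mu)$.
\item $A(0)=0$ and $A(X+m)=A(X)+m$ for every $m\in\R^d$.
\end{enumerate}
\end{Definition}

\begin{Definition}\label{defTC}
An allocation rule is time consistent if there is a map $A_\cG:L^\infty\to L^\infty(\cG)$ such that:
\begin{enumerate}
\item $A_\cG(0)=0$ and $A_\cG(X+M)=A_\cG(X)+M$ for every $M\in L^\infty(\cG)$.
\item If $X=X'$ on $B\in\cG$, then $A_\cG(X)=A_\cG(X')$ on $B$.
\item $A(X)=A(A_\cG(X))$ for every $X\in L^\infty$.
\end{enumerate}
\end{Definition}

\begin{Remark}\label{remMon}
No law invariance is required of $A_\cG$. We also do not require that $X\le X'$ imply $A(X)\le A(X')$ componentwise. Indeed, if $X_i=X_i'$, then $X\le X'+c\sum_{j\ne i}e_j$ for large $c$. Componentwise monotonicity would give $A_i(X)\le A_i(X')$, and by symmetry $A_i(X)$ would depend on $X_i$ only.
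\end{Remark}

\begin{Definition}
An admissible algebra is a finite dimensional real vector space $V$ with a commutative and associative bilinear product, such that each operator $y\mapsto xy$ has only real eigenvalues. It need not have a unit.
\end{Definition}

Let $\hat V=\R1\oplus V$ be obtained by adjoining a unit. A finite dimensional commutative unital algebra is a product of local algebras, and here all the residue fields are $\R$. Thus $\hat V=\bigoplus_{j=0}^r(\R u_j\oplus N_j)$, where $u_j$ is the unit of the $j$-th factor and $N_j$ is its nilpotent maximal ideal. The characters of $\hat V$ are the coefficients $\chi_j$ of the $u_j$. We number them so that $V=\ker\chi_0$, that is
\begin{equation}\label{blocks}
V=N_0\oplus\bigoplus_{j=1}^r(\R u_j\oplus N_j).
\end{equation}
On nilpotent elements, the series of $\exp y$ and $\log(1+y)$ are finite sums. It follows that $\exp x=\sum_{n\ge0}x^n/n!$ is injective on $\hat V$, and is a diffeomorphism from $V$ onto the convex set
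$$\exp V=\{u\in\hat V:\ \chi_0(u)=1,\ \chi_1(u)>0,\dots,\chi_r(u)>0\}.$$
We denote its inverse by $\log$. Let $X$ be a bounded $V$-valued random vector, and write $X=\sum_{j\ge1}S_ju_j+\sum_{j\ge0}Y_j$ with $Y_j\in N_j$. Computing in each factor, with $S_0=0$, gives
\begin{equation}\label{explicit}
\log E[\exp X]=\sum_{j=1}^r\log E[e^{S_j}]\,u_j+\sum_{j=0}^r\log E_{Q_j}[\exp Y_j],\qquad \frac{dQ_j}{dP}=\frac{e^{S_j}}{E[e^{S_j}]}.
\end{equation}
Each term of the second sum is a finite cumulant series $E_Q[Y]+\frac12(E_Q[Y^2]-E_Q[Y]^2)+\cdots$.

\begin{Example}\label{exBasic}
Take $V=\R^d$ and $A(X)=\log E[\exp X]$.
\begin{enumerate}
\item Separate entropic risks: if $e_i^2=\gamma_ie_i$ and $e_ie_j=0$ for $i\neq j$, then $A_i(X)=\Ent_{\gamma_i}(X_i)$.
\item Esscher allocation: let $\gamma>0$, let $\one/(\gamma d)$ be a unit, and let $xy=0$ for $x,y\in\ker\sigma$. With $dQ/dP$ proportional to $e^{\gamma\sigma(X)}$, we get
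$$A_i(X)=E_Q[X_i]-\frac1{\gamma d}E_Q\Big[\log\frac{dQ}{dP}\Big],\qquad \sum_{i=1}^dA_i(X)=\Ent_\gamma(\sigma(X)).$$
\item Covariance charge: if $d=3$, $e_1e_2=e_3$ and the other products of basis vectors vanish, then $A(X)=E[X]+\mathrm{Cov}(X_1,X_2)\,e_3$.
\end{enumerate}
\end{Example}

We first translate time consistency into properties of $A$ as a function on $\cP$.

\begin{Proposition}\label{basic}
Let $A$ be a time consistent allocation rule. Then $A_\cG$ is unique, and the following hold.
\begin{enumerate}
\item $A$ is bounded on the set of laws carried by any given ball. For every finite or countable mixture of laws $\mu_i$ carried by a common ball,
\begin{equation}\label{mix}
A\Big(\sum_ip_i\mu_i\Big)=A\Big(\sum_ip_i\delta_{A(\mu_i)}\Big).
\end{equation}
\item For all $\mu,\nu\in\cP$,
\begin{equation}\label{add}
A(\mu*\nu)=A(\mu)+A(\nu).
\end{equation}
\item There is a constant $C$ such that, for $x\in\R^d$ and $0<\epsilon\le1$,
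\begin{equation}\label{near}
|A(\mu)-x|\le C\epsilon
\end{equation}
whenever $\mu$ is carried by the closed ball of center $x$ and radius $\epsilon$, or is a finite mixture of laws $\mu_i$ with $|A(\mu_i)-x|\le\epsilon$.
\end{enumerate}
\end{Proposition}

\begin{proof}\
\begin{itemize}
\item \emph{A separation property.} We claim that, for $D\in L^\infty(\cG)$,
\begin{equation}\label{sep}
A(M+D)=A(M)\ \text{ for all }M\in L^\infty(\cG)\quad\Longrightarrow\quad E[D]=0.
\end{equation}
The argument is a version in law of the coboundary constructions of \citet{kwapien} and \citet{ber}. The hypothesis extends to every $M\in L^\infty$, because $A(M+D)=A(A_\cG(M)+D)=A(A_\cG(M))=A(M)$.

Let $v=E[D]$. The law of $D-v$ is a weak limit of uniform laws on finite lists $y_1,\dots,y_n$ with zero sum, all contained in a fixed ball. By Theorem \ref{steinitz}, each list can be ordered so that its partial sums $s_j$ are bounded independently of the list. Since $s_0=s_n=0$, the variables $s+y$ and $s$ have the same law when $(s,y)$ is uniform on the pairs $(s_{j-1},y_j)$. A weak limit point gives a bounded pair $(s,y)$ such that $y$ has the law of $D-v$ and $s+y$ has the law of $s$. Using $\omega_2$ as an independent randomization, we construct $M\in L^\infty$ such that $(M,D-v)$ has the law of this pair. Then $M+D$ and $M+v$ have the same law. Hence $A(M)=A(M)+v$, and $v=0$.

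\item \emph{The conditional rule.} By Definition \ref{defTC}, the vector $Y=A_\cG(X)$ satisfies
\begin{equation}\label{cond}
A(1_BX+M)=A(1_BY+M)\quad\text{for all }B\in\cG,\ M\in L^\infty(\cG).
\end{equation}
If $Y'\in L^\infty(\cG)$ also satisfies \eqref{cond}, then \eqref{sep} gives $E[1_B(Y'-Y)]=0$ for all $B\in\cG$, so $Y'=Y$. This proves uniqueness. Suppose now that $X$ is a function of $\omega_2$, and let $\tau$ be an irrational rotation of $\omega_1$ modulo $1$. By law invariance, $Y\circ\tau$ satisfies \eqref{cond}, so $Y\circ\tau=Y$. By ergodicity $Y$ is constant, and the constant is $A(Y)=A(X)$.

\item \emph{Mixtures and sums.} We may assume that all $p_i>0$. Take a partition $(B_i)$ in $\cG$ with $P(B_i)=p_i$, and functions $X^i$ of $\omega_2$ with laws $\mu_i$. For $X=\sum1_{B_i}X^i$, locality gives $A_\cG(X)=\sum1_{B_i}A(\mu_i)$, which proves \eqref{mix}. Since $A_\cG(X)$ is bounded, $\sup_i|A(\mu_i)|<\infty$. The sequence $(\mu_i)$ being arbitrary, $A$ is bounded on the laws carried by a ball. If $X$ is a function of $\omega_2$ and $M\in L^\infty(\cG)$, then $A(X+M)=A(A(X)+M)=A(X)+A(M)$, which is \eqref{add}.

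\item \emph{The estimate.} We may take $x=0$. Let $C_0$ bound $|A|$ on the laws carried by the unit ball. If $\mu$ is carried by the ball of radius $\epsilon$ and $n=\lfloor1/\epsilon\rfloor$, then $n|A(\mu)|=|A(\mu^{*n})|\le C_0$. So \eqref{near} holds with $C=2C_0$. The case of mixtures follows from \eqref{mix}.\qedhere
\end{itemize}
\end{proof}

Let $\cS$ be the set of nonzero, finitely supported positive measures on $\R^d$. We write $|\mu|$ for the total mass, and extend $A$ to $\cS$ by $A(\mu)=A(\mu/|\mu|)$. Products of measures are convolutions, and a real number $t$ stands for $t\delta_0$. The next result shows that $A$ depends continuously on the probabilities of the scenarios, as long as they remain positive.

\begin{Proposition}\label{cont}
Let $A$ be a time consistent allocation rule and $x_1,\dots,x_n\in\R^d$. Then $p\mapsto A(\sum_ip_i\delta_{x_i})$ is continuous on $(0,\infty)^n$.
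\end{Proposition}

\begin{proof}
We start with the bounded function $h(t)=A(\delta_x+t)$, $t>0$. Fix $t$, and choose $t_k$ strictly decreasing to $t$ such that $h(t_k)$ has a limit $h_+$. For $s\in[t_{k+1},t_k]$, the measure $\delta_x+s$ is a convex combination of $\delta_x+t_k$ and $\delta_x+t_{k+1}$. By \eqref{near}, $h(s)\to h_+$ as $s\downarrow t$. In the same way, $h$ has a left limit $h_-$ at $t$.

To compare these limits, let $c_\pm=2\pm\sqrt3$ be the roots of $c^2=4c-1$. As $0<c_-<\frac13<c_+$, there is $\theta\in(0,1)$ with $\theta c_-+(1-\theta)c_+=\frac13$. The quadratic equation then gives $\theta c_-^2+(1-\theta)c_+^2=\frac13$ and $\theta c_-^3+(1-\theta)c_+^3=1$. We obtain the polynomial identity
\begin{equation}\label{cubic}
(u+\epsilon)(u^2+\epsilon^2)=\theta\,(u+c_-\epsilon)^3+(1-\theta)\,(u+c_+\epsilon)^3 .
\end{equation}
Apply it to $u=\delta_x+t$, with $|\epsilon|$ so small that all the factors belong to $\cS$. By \eqref{add}, the two cubes have allocations $3h(t+c_-\epsilon)$ and $3h(t+c_+\epsilon)$. By \eqref{near}, the allocation of the right-hand side tends to $3h_+$ as $\epsilon\downarrow0$ and to $3h_-$ as $\epsilon\uparrow0$. The allocation of the left-hand side is $h(t+\epsilon)+A(u^2+\epsilon^2)$. Therefore $A(u^2+\epsilon^2)$ tends to $2h_+$ from the right and to $2h_-$ from the left. It is an even function of $\epsilon$, so $h_+=h_-$. Finally $u$ is the average of $u+\epsilon$ and $u-\epsilon$, and \eqref{near} gives $h(t)=h_+$.

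Now let $n\ge2$, the case $n=1$ being trivial. If only $p_i$ varies, \eqref{mix} allows us to replace the other atoms by a single one, and a translation reduces the map to a function of the form $h$. So the map is continuous in each variable. Given $p$ and $\epsilon\le1$, choose $\eta>0$ such that changing one coordinate of $p$ by $\pm\eta$ changes the value by at most $\epsilon$. The convex hull of these $2n$ points is a neighborhood of $p$, on which the value changes by at most $C\epsilon$ by \eqref{near}.
\end{proof}

We can now prove the main result. Given a decomposition $\R^d=V\oplus W$, we write $x=x^V+x^W$. Given also a basis $f_1,\dots,f_q$ of $W$, we write $x^W=\sum_jf_j^*(x)f_j$.

\begin{Theorem}\label{main}
A map $A:L^\infty\to\R^d$ is a time consistent allocation rule if and only if there are a decomposition $\R^d=V\oplus W$ into linear subspaces, a product making $V$ an admissible algebra, and a basis $f_1,\dots,f_q$ of $W$, such that
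\begin{equation}\label{formula}
A(X)=\log E\big[\exp X^V\big]+\sum_{j=1}^q\esssup\big(f_j^*(X)\big)\,f_j,\qquad X\in L^\infty.
\end{equation}
Either subspace may be $\{0\}$. The two subspaces, the product and the set of half-lines $\R_+f_j$ are determined by $A$. Moreover, $A_\cG(X)(\omega_1)$ is almost surely the value of $A$ at the law of $X(\omega_1,\cdot)$.
\end{Theorem}

\begin{proof}
Suppose first that $A$ is given by \eqref{formula}. For bounded $X$, the vector $\exp X^V$ stays in a compact convex subset of $\exp V$. So $A$ is well defined and continuous for the supremum norm, and applying the formula to $X(\omega_1,\cdot)$ defines an element $A_\cG(X)$ of $L^\infty(\cG)$. Cash invariance follows from $\exp(x+m)=\exp x\exp m$. Locality is clear, and $A=A\circ A_\cG$ follows from Fubini's theorem.

Conversely, let $A$ be a time consistent allocation rule.
\begin{itemize}
\item \emph{Construction of an algebra.} For $\mu,\mu'\in\cS$, write $\mu\sim\mu'$ if they have the same mass and the same allocation. By \eqref{mix} and \eqref{add}, this relation is preserved when we add an element of $\cS$ to both sides, or multiply both sides by one. Define
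$$K=\{\kappa\in\cS:\ A(\kappa)=0\},\qquad H=\bigcup_{\kappa\in K}\supp\kappa,\qquad V=H\cap(-H).$$
The set $K$ contains the positive constants and is stable under sums and products. Hence $0\in H$, $H+H\subset H$, and $V$ is an additive subgroup of $\R^d$. By cash invariance,
\begin{equation}\label{inH}
x-A(\mu)\in H\quad\text{for all }\mu\in\cS,\ x\in\supp\mu.
\end{equation}
Taking $\mu=\delta_x+\delta_0$ shows that $H-H=\R^d$.

Let $\R[H]$ be the convolution algebra of finitely supported signed measures on $H$. Let $I$ be its linear subspace of differences $\kappa'-\kappa$, with $\kappa,\kappa'\in K$ of equal mass. If $\mu\in\cS$ is carried by $H$, it is dominated by a large multiple of a sum of elements of $K$. So $\mu+\nu\in K$ for some $\nu\in\cS$, and then also $|\mu|\delta_{A(\mu)}+\nu\in K$. This gives
\begin{equation}\label{key}
A(\mu)\in H\quad\text{and}\quad\mu-|\mu|\delta_{A(\mu)}\in I\qquad\text{for }\mu\in\cS\text{ carried by }H.
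\end{equation}
In particular $\delta_x\kappa-|\kappa|\delta_x\in I$ for $x\in H$ and $\kappa\in K$, so $I$ is an ideal. Let $\cR=\R[H]/I$, and let $\phi(x)$ be the class of $\delta_x$. The total mass induces a character $\chi$ of $\cR$. We have $\phi(x+y)=\phi(x)\phi(y)$, and \eqref{key} reads
\begin{equation}\label{linear}
\int\phi\,d\mu=|\mu|\,\phi(A(\mu))\qquad\text{for }\mu\in\cS\text{ carried by }H.
\end{equation}

\item \emph{The map $\phi$ is injective on $V$.} Since $\phi$ is a group homomorphism on $V$, it is enough to consider $x\in V$ with $\phi(x)=1$. Put $b=\delta_x$. Then $b+\kappa=1+\kappa'$ with $\kappa,\kappa'\in K$, so $b+c\sim1+c$ for $c=|\kappa|$. By induction $nb+c\sim n+c$. Dividing by $n$ and adding a constant, we get $b+t\sim1+t$ for every $t>0$. As $-x\in H$, we have $\delta_{-x}+\nu\sim s$ for some $\nu\in\cS$ and $s>0$. Multiplying by $b/s$ gives $b\sim t+\nu'$ with $t=1/s$ and $\nu'\in\cS$. Hence
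$$2b\sim b+t+\nu'\sim1+t+\nu'\sim1+b\sim2,$$
which means that $x=0$.

\item \emph{The algebra is finite dimensional.} If $\mu\in\cS$ is carried by $H$ and has an atom $y\in V$, then $A(\mu)\in V$. Indeed, $A(\mu)\in H$ by \eqref{key}, and $-A(\mu)=(y-A(\mu))-y\in H$ by \eqref{inH}. In view of \eqref{linear}, the multiplicative group
$$U=\{t\phi(x):\ t>0,\ x\in V\}$$
is therefore a convex cone, and it contains $\phi(x)+1$ for every $x\in H$. In particular it spans $\cR$. Suppose that $x_1,\dots,x_n\in V$ have linearly independent images under $\phi$. By \eqref{linear} and Proposition \ref{cont}, $p\mapsto A(\sum p_i\delta_{x_i})$ is a continuous injection of the open $(n-1)$-simplex into $\R^d$. Theorem \ref{domain} gives $n\le d+1$. Thus $\dim\cR\le d+1$.

\item \emph{The group $V$ is an admissible algebra.} Choose the $x_i\in V$ so that the $\phi(x_i)$ form a basis of $\cR$. The group $U$ contains the open cone generated by this basis, so $U$ is open. Define a homomorphism $\Lambda:U\to\R^d$ by $\Lambda(t\phi(x))=x$. On that cone, $\Lambda(\sum p_i\phi(x_i))=A(\sum p_i\delta_{x_i})$ is continuous, so $\Lambda$ is continuous on $U$. Both $U$ and $\exp\cR$ are open connected subgroups of the group of units of $\cR$. Hence $U=\exp\cR$.

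If a multiplication operator of $\cR$ had a nonreal eigenvalue, a common complex eigenvector of all these operators in its eigenspace would give a surjective algebra homomorphism $\cR\to\C$. It would map the convex set $U=\exp\cR$ onto $\C\setminus\{0\}$, which is impossible. So $\ker\chi$ is admissible, and $\cR=\R1\oplus\ker\chi$. We have $\exp(\ker\chi)=\{u\in U:\chi(u)=1\}=\phi(V)$. Thus $\Lambda\circ\exp$ is a continuous additive bijection from $\ker\chi$ onto $V$. It is therefore linear, and $V$ is a linear subspace of $\R^d$. We use this map to identify $V$ with $\ker\chi$. Then $\cR=\hat V$, and $\phi=\exp$ on $V$.

\item \emph{A projection onto $V$.} Let $x\in H$. The points $m_t=A(\delta_x+t)$, $t>0$, form a bounded subset of $V$, and $\exp m_t=(\phi(x)+t)/(1+t)$. Letting $t\to0$ along a subsequence, we find $\pi(x)\in V$ with $\exp\pi(x)=\phi(x)$. This point is unique, so $\pi$ is additive on $H$ and is the identity on $V$. Since $H-H=\R^d$, it extends to an additive projection $\pi:\R^d\to V$. Let $\mu$ be a finitely supported law. By \eqref{inH}, we can apply \eqref{linear} to the translate of $\mu$ by $-A(\mu)$, and we obtain
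\begin{equation}\label{Vpart}
\pi(A(\mu))=\log\int\exp\pi(x)\,d\mu(x).
\end{equation}

\item \emph{The complementary part is a lattice.} Let $W=\ker\pi$ and $x^W=x-\pi(x)$. For $x,y\in W$, write $x\preceq y$ if $x-y\in H$. This is a translation invariant partial order, because $V\cap W=\{0\}$. As $H+V=H$, a point $x$ belongs to $H$ if and only if $x^W\preceq0$. We claim that
\begin{equation}\label{Wpart}
A(\mu)^W=\sup\{x^W:\ x\in\supp\mu\}\qquad\text{for }\mu\in\cS.
\end{equation}
The left-hand side is an upper bound by \eqref{inH}. If $y\in W$ is another one, the translate of $\mu$ by $-y$ is carried by $H$, and \eqref{key} gives $A(\mu)^W\preceq y$. This proves the claim, and shows that $W$ is a lattice ordered group.

The right-hand side of \eqref{Wpart} does not depend on the weights. Together with \eqref{Vpart}, this yields
\begin{equation}\label{proj}
\pi(x)=\lim_{p\uparrow1}A\big(p\delta_x+(1-p)\delta_0\big)-\lim_{p\downarrow0}A\big(p\delta_x+(1-p)\delta_0\big).
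\end{equation}
So the additive map $\pi$ is bounded on the unit ball. Hence it is linear, and $W$ is a linear subspace with $\R^d=V\oplus W$.

\item \emph{The order is a coordinatewise order.} Let $x\in W$ satisfy $nx\preceq0$ for an integer $n\geq1$, and put $y=\sup\{0,x,\dots,(n-1)x\}$. Then $y+x=\sup\{x,\dots,nx\}\preceq y$, so $x\preceq0$. Thus multiplication by a positive rational is an order automorphism.

Next, every norm bounded sequence $(x_n)_{n\ge1}$ in $W$ has a supremum. Let $\mu=\sum2^{-n}\delta_{x_n}$ and $m=A(\mu)$. By \eqref{mix}, $m$ is also the allocation of a finitely supported law with an atom at $x_n$, so $x_n\preceq m^W$. If $y\in W$ is an upper bound of the sequence, then $A(\frac12\delta_{x_n}+\frac12\delta_y)=y$ for all $n$, by \eqref{Vpart} and \eqref{Wpart}. Using \eqref{mix} twice, we get $A(\frac12\delta_m+\frac12\delta_y)=A(\frac12\mu+\frac12\delta_y)=y$. So $m^W\preceq y$, and $m^W$ is the supremum.

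For $z\succeq0$, let $s=\sup_n(-z/n)$. The sequences $(-z/n)$ and $(-2z/n)$ have the same upper bounds, so $2s=s$ and $s=0$. Now let $y_n\succeq0$ with $|y_n-y|\le1/n$. Choose an upper bound $z\succeq0$ of the bounded sequence $n(y_n-y)$. Then $y\succeq y_n-z/n\succeq-z/n$ for all $n$, hence $y\succeq0$. The set $\{y\succeq0\}$ is thus closed. Being stable under sums and positive rational multiples, it is a convex cone. By Theorem \ref{yudin}, $\preceq$ is the coordinatewise order in some basis $f_1,\dots,f_q$ of $W$.

\item \emph{General losses and uniqueness.} Equations \eqref{Vpart} and \eqref{Wpart} give \eqref{formula} when $X$ takes finitely many values. For general $X$, split its range into finitely many Borel sets $C_i$ of diameter at most $\epsilon\le1$. On each event $\{X\in C_i\}$ of positive probability, let $X_\epsilon$ be the allocation of the conditional law of $X$ given this event. Then $A(X)=A(X_\epsilon)$ by \eqref{mix}, and $\|X_\epsilon-X\|_\infty\le(C+1)\epsilon$ by \eqref{near}. The right-hand side of \eqref{formula} is norm continuous, so the formula holds for $X$.

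Finally, for any representation \eqref{formula}, the projection onto $V$ along $W$ is given by \eqref{proj}. The order of $W$ is given by \eqref{Wpart}, and the $\R_+f_j$ are the extreme rays of its positive cone. The product is recovered by polarization from
\begin{equation}\label{cosh}
A\big(\tfrac12\delta_{tx}+\tfrac12\delta_{-tx}\big)=\log\cosh(tx)=\tfrac12t^2x^2+O(t^4),\qquad x\in V,\ t\to0.
\end{equation}
This completes the proof.\qedhere
\end{itemize}
\end{proof}

\begin{Corollary}\label{dim1}
For $d=1$, the time consistent allocation rules are exactly the maps $\Ent_\gamma$ with $\gamma\in[-\infty,\infty]$.
\end{Corollary}

\begin{proof}
Either $V=\R$ with the product $(x,y)\mapsto\gamma xy$, or $W=\R$ with $f_1=\pm1$.
\end{proof}

In dimension one, monotonicity is thus a consequence of the other axioms. In higher dimension, it is natural to require it of the total capital only.

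\begin{Corollary}\label{total}
A map $\rho:L^\infty\to\R$ is nondecreasing and equal to $\sum_iA_i$ for some time consistent allocation rule $A$ if and only if
\begin{equation}\label{sumEnt}
\rho(X)=\sum_{k=1}^n\Ent_{\gamma_k}(b_k\cdot X),
\end{equation}
where $\gamma_k\in[-\infty,\infty]$ and $b_1,\dots,b_n\in\R_+^d$ are linearly independent with $\sum_kb_k=\one$.
\end{Corollary}

\begin{proof}
Given \eqref{sumEnt}, complete the $b_k$ to a basis, put $\gamma_k=0$ for the new vectors, and define $A$ by $b_k\cdot A(X)=\Ent_{\gamma_k}(b_k\cdot X)$. This rule has the required properties.

Conversely, let $\rho=\sigma\circ A$ be nondecreasing. By cash invariance it is Lipschitz for the supremum norm. We use \eqref{blocks} and \eqref{explicit}. For $y\in N_j$, the function $t\mapsto\sigma(\log\cosh(ty))$ is a polynomial of at most linear growth, so $\sigma(y^2)=0$ by \eqref{cosh}. By polarization, $\sigma$ vanishes on all products of two or more elements of $N_j$. If $j\ge1$, $y\in N_j$ and $P(B)=\frac12$, it follows that
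$$\rho\big(1_B(su_j+ty)\big)=\sigma(u_j)\log\frac{1+e^s}2+t\,\sigma(y)\frac{e^s}{1+e^s}.$$
Comparing $s=0$ with $s=1$ and letting $t\to\infty$ gives $\sigma(y)=0$. Therefore
$$\rho(X)=E[\sigma(Y_0)]+\sum_{j=1}^r\sigma(u_j)\log E[e^{S_j}]+\sum_{j=1}^q\sigma(f_j)\esssup f_j^*(X).$$
After removing the zero terms, this has the form \eqref{sumEnt}, with at most one $\gamma_k$ equal to $0$. The $b_k$ are linearly independent because they come from different direct summands, and $\sum b_k=\one$ because $\rho=\sigma$ on constants.

It remains to prove that $b_k\cdot v\ge0$ for $v\in\R_+^d$. Take $B$ with $0<P(B)<1$. By linear independence, there is $X^t$ with $b_k\cdot X^t=t\,\mathrm{sgn}(\gamma_k)1_B$ and $b_j\cdot X^t=-t\,\mathrm{sgn}(\gamma_j)1_B$ for $j\ne k$. Let $t\to\infty$ in $\rho(X^t+1_Bv)-\rho(X^t)\ge0$. A term with $\gamma_j=0$ contributes $P(B)\,b_j\cdot v$. A term with $\gamma_j\neq0$ contributes $b_k\cdot v$ if $j=k$, and $0$ otherwise. This proves the claim if $\gamma_k=0$. If $\gamma_k\ne0$, we conclude by letting $P(B)\to0$.
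\end{proof}

\begin{Remark}
The corollary applies to every normalized monotone systemic risk measure defined as a minimal total capital, whatever its acceptance set. Unless it has the form \eqref{sumEnt}, no selection of optimal allocations is a time consistent allocation rule. Mixtures of such terms already appear in \citet{whitmeyer} under additivity for independent risks. Time consistency forces the mixture to be finite, with linearly independent portfolios.
\end{Remark}

Our last corollary concerns two fairness requirements in the spirit of \citet{denault}. We call a rule \emph{symmetric} if it commutes with the permutations of the coordinates, and \emph{neutral} if $X_i=0$ implies $A_i(X)=0$.

\begin{Corollary}\label{fair}
Let $d\ge3$. A time consistent allocation rule is symmetric and neutral if and only if there is $\gamma\in[-\infty,\infty]$ such that $A_i(X)=\Ent_\gamma(X_i)$ for all $i$ and $X$.
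\end{Corollary}

\begin{proof}
Only the direct implication needs a proof. By neutrality and the last assertion of Theorem \ref{main}, $A$ restricts to a time consistent rule on each coordinate axis. By Corollary \ref{dim1} and symmetry, these restrictions are all equal to one $\Ent_\gamma$. By \eqref{proj}, $V=\R^d$ if $\gamma$ is finite, and $W=\R^d$ otherwise.

In the first case, \eqref{cosh} shows that permutations are automorphisms and that coordinate subspaces are subalgebras. So $e_i^2=\gamma e_i$, and $e_ie_j=\beta(e_i+e_j)$ for $i\ne j$. The coefficient of $e_i$ in the identity $e_i(e_ie_j)=e_i^2e_j$ gives $\beta\gamma+\beta^2=\beta\gamma$. Hence $\beta=0$, as required.

In the second case, take the $f_j$ of norm one. They are permuted by the permutations of coordinates. One of them is not a multiple of $\one$, and its orbit has at most $d$ elements, so $d-1$ of its coordinates are equal. After renumbering, $f_j=\alpha e_j+\beta\one$ for all $j$. The law $\frac12\delta_{f_1-f_2}+\frac12\delta_0$ has third coordinate zero and allocation $f_1$. Neutrality gives $\beta=0$.
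\end{proof}

\section{Computational aspects}\label{secComp}

We now turn to multivariate OCE. Throughout this section we assume:
\begin{itemize}
\item[$(\mathcal A)$] The function $l:\R^d\to\R$ is nondecreasing and strictly convex, and $\ell=l-\sigma$ attains its minimum at some point $x^*$.
\end{itemize}
No differentiability is required. For $\mu\in\cP$, let
$$F_\mu(m)=\sigma(m)+\int l(x-m)\,d\mu(x)=\int\big(\sigma(x)+\ell(x-m)\big)\,d\mu(x).$$
The convex function $\ell$ has a unique minimizer, so it is coercive. Hence $F_\mu$ has a unique minimizer $RA(\mu)$, and we denote its minimum by $R(\mu)$. These are the risk allocation and the risk measure of \citet{kmt}. Since $F_\mu$ is affine in $\mu$, both depend continuously on the weights of a finite mixture. The normalized map $RA-RA(\delta_0)$ is an allocation rule.

When this rule is not time consistent, one may still hope to compute it on a scenario tree by storing a few more numbers at each node. The following notion is close to Bellman closedness in reinforcement learning, see \citet{rowland} and \citet{marthe}.

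\begin{Definition}
A state of dimension $k$ is a map $T:\cP\to\R^k$ that is continuous on the simplex of laws carried by any given finite set. It is recursive if $T(\mu)=T(\mu')$ implies
$$T\big(p\mu+(1-p)\nu\big)=T\big(p\mu'+(1-p)\nu\big)\quad\text{for all }\nu\in\cP,\ p\in(0,1).$$
\end{Definition}

In other words, the value of $T$ at a node is determined by the transition probabilities and by its values at the successors. Let $\cD$ be the linear span of the functions $l(x+\cdot)-l$, $x\in\R^d$, and let $n(l)=\dim\cD$, which may be infinite.

\begin{Proposition}\label{state}
Assume $(\mathcal A)$. The risk measure $R$ is a function of some recursive state of dimension $k$ if and only if $k\ge n(l)$.
\end{Proposition}

\begin{proof}
Fix $m\in\R^d$ and let $\nu=\delta_{m+x^*}$, so that $RA(\nu)=m$. Put $\mu_p=p\mu+(1-p)\nu$. Evaluating $F_{\mu_p}$ at $RA(\mu_p)$ and at $m$ gives
$$F_\mu(RA(\mu_p))\le\frac{R(\mu_p)-(1-p)R(\nu)}p\le F_\mu(m).$$
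As $p\to0$, the middle term tends to $F_\mu(m)$. So if $R$ is a function of a recursive state $T$, then $T(\mu)$ determines the whole function $F_\mu$. Suppose that the functions $l(x_i+\cdot)-l$, $1\le i\le n$, are linearly independent. Then $\mu\mapsto F_\mu$, and hence $T$, is injective on the laws carried by $\{0,x_1,\dots,x_n\}$. Theorem \ref{domain} gives $n\le k$.

Conversely, if $n(l)$ is finite, $T(\mu)=\int(l(x+\cdot)-l)\,d\mu(x)\in\cD$ is affine in $\mu$ and determines $F_\mu$.
\end{proof}

The next theorem determines when the quantities reported by the OCE already form a recursive state.

\begin{Theorem}\label{oce}
Assume $(\mathcal A)$, and consider the following two forms, where $c\in\R$, $c_k>0$ and $b_k\in\R^d$:
\begin{align}
l(x)&=c+b_0\cdot x+\sum_{k=1}^dc_ke^{b_k\cdot x},&&b_1,\dots,b_d\text{ linearly independent},\label{formI}\\
l(x)&=c+\sum_{k=0}^dc_ke^{b_k\cdot x},&&b_0,\dots,b_d\text{ nonzero and affinely independent}.\label{formII}
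\end{align}
\begin{enumerate}
\item The rule $RA-RA(\delta_0)$ is time consistent if and only if $l$ has the form \eqref{formI}. This is also equivalent to $RA$ being recursive.
\item The pair $(RA,R)$ is recursive if and only if $l$ has the form \eqref{formI} or \eqref{formII}.
\end{enumerate}
\end{Theorem}

\begin{proof}
We first describe the losses with $n(l)\le d+1$. The space $\R l+\cD$ is then finite dimensional and translation invariant. By Theorem \ref{ak}, $l(x)=\sum_bp_b(x)e^{b\cdot x}$, a finite sum over distinct $b\in\C^d$ with nonzero polynomials $p_b$. The space $\cD$ contains all the derivatives of $l$ of order at least one.

For $b\ne0$, choose a polynomial $\psi$ such that $\psi-1$ vanishes to high order at $b$, while $\psi$ vanishes to high order at $0$ and at the other exponents. Then $\psi(\partial)l=p_be^{b\cdot x}$. Applying the operators $\partial_z-b\cdot z$, we see that the complexification of $\cD$ contains $g\,e^{b\cdot x}$ for every derivative $g$ of $p_b$, of any order.

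By strict convexity, for $z\ne0$ the function $\partial_z^2l$ is nonnegative and not identically zero. So $\cD_1=\{\partial_zl:z\in\R^d\}$ has dimension $d$. Consequently, \emph{every two-dimensional subspace of $\cD$ contains some $\partial_zl$ with $z\ne0$.}
\begin{itemize}
\item \emph{The exponents are real.} If $b$ is not real, the real and imaginary parts of $e^{b\cdot x}$ span a two-dimensional subspace of $\cD$. So $\partial_zl=\mathrm{Re}(\alpha e^{b\cdot x})$ for some $z\ne0$ and $\alpha\in\C$. Then $\partial_z^2l=\mathrm{Re}(\alpha(b\cdot z)e^{b\cdot x})$ either vanishes identically or changes sign, a contradiction.

\item \emph{The polynomial $p_b$ is constant for $b\ne0$.} Otherwise it has a derivative of degree one and a nonzero constant derivative. So $\partial_zl=g\,e^{b\cdot x}$ for some $z\ne0$ and some affine function $g$, and
$$\partial_z^2l=\big((\partial_z+b\cdot z)g\big)e^{b\cdot x},\qquad g=(\partial_z+b\cdot z)p_b.$$
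The affine function $(\partial_z+b\cdot z)g$ is nonnegative and nonzero, so it is a constant $a>0$. If $b\cdot z\ne0$, the operator $\partial_z+b\cdot z$ preserves degrees, and $p_b$ would be constant. Hence $b\cdot z=0$, and
$$l(x+tz)=l(x)+t\,g(x)e^{b\cdot x}+\tfrac12at^2e^{b\cdot x}.$$
Take $w$ with $b\cdot w=1$. At $s=0$, the Hessian determinant of $(s,t)\mapsto l(sw+tz)$ is $-\frac12a^2t^2+O(t)$ as $t\to\infty$. This contradicts convexity.

\item \emph{The coefficients are positive.} We now have $l=p+\sum_{k=1}^rc_ke^{b_k\cdot x}$, with a polynomial $p$, distinct nonzero $b_k\in\R^d$ and $c_k\ne0$. The space $\cD$ has a basis consisting of these exponentials and of polynomials. Fix $k$. We claim that there is $z$ with $b_k\cdot z\ne0$ and
$$\partial_zl=g+c_k(b_k\cdot z)e^{b_k\cdot x},$$
where $g$ is zero or another element of the basis. This is clear if $e^{b_k\cdot x}\in\cD_1$. Otherwise $\cD=\cD_1\oplus\R e^{b_k\cdot x}$, and each of the $d$ other basis elements $g$ satisfies such an equation with some vector $z_g$. The $z_g$ are linearly independent, so one of them is not orthogonal to $b_k$. This proves the claim. Now $\partial_zg+c_k(b_k\cdot z)^2e^{b_k\cdot x}\ge0$, and $\partial_zg=o(e^{b_k\cdot x})$ along a suitable ray. Thus $c_k>0$.

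\item \emph{The polynomial is affine.} Let all the coordinates of $x$ be negative. For $t\geq0$, $l(tx)$ lies between an affine function of $t$ and $l(0)$. Since the $c_k$ are positive, this forces $b_k\cdot x\le0$ for all $k$, and then $p(tx)=O(t)$. This holds for an open set of $x$, so $p$ is affine.
\end{itemize}
By strict convexity the $b_k$ span $\R^d$. Moreover $n(l)=r$ if $p$ is constant, and $n(l)=r+1$ otherwise. So either $l$ has the form \eqref{formI}, or, after renumbering, $l=c+\sum_{k=0}^dc_ke^{b_k\cdot x}$ with $d+1$ distinct nonzero exponents and $n(l)=d+1$. In the latter case, put $m=RA(X)$ and $v_k=c_kE[e^{b_k\cdot(X-m)}]$. The first order condition and the definition of $R$ give
\begin{equation}\label{system}
\sum_{k=0}^dv_kb_k=\one,\qquad\sum_{k=0}^dv_k=R(X)-\sigma(m)-c.
\end{equation}

We can now prove the second assertion. If $(RA,R)$ is recursive, then $n(l)\le d+1$ by Proposition \ref{state}, and the above description applies. Suppose that there are $d+1$ exponents and that they are affinely dependent. Since they span $\R^d$, there is $w$ with $b_k\cdot w=1$ for all $k$. Then \eqref{system} gives $R=\sigma(RA)+c+\sigma(w)$. So $RA$ is a recursive state of dimension $d<n(l)$ that determines $R$, contrary to Proposition \ref{state}. Hence $l$ has the form \eqref{formI} or \eqref{formII}.

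Conversely, under \eqref{formII} the linear system \eqref{system} has a unique solution $(v_k)$. So $(RA,R)$ determines the moments $E[e^{b_k\cdot X}]$, and it is determined by them. As moments are affine in the law, the pair is recursive. Under \eqref{formI}, the first order condition $b_0+\sum_{k\ge1}v_kb_k=\one$ shows that the $v_k$ do not depend on $X$. Therefore
\begin{equation}\label{entAlloc}
b_k\cdot\big(RA(X)-RA(\delta_0)\big)=\log E[e^{b_k\cdot X}],\qquad k=1,\dots,d.
\end{equation}
The pair $(RA,R)$ then carries the same information as these $d$ moments together with $E[b_0\cdot X]$, and it is again recursive.

We finish with the first assertion. Under \eqref{formI}, the rule is time consistent by \eqref{entAlloc}. Time consistency implies that $RA$ is recursive, by \eqref{mix}. Suppose now that $RA$ is recursive and that $RA(\mu)=RA(\mu')$. We show that $F_\mu-F_{\mu'}$ is constant. The gradients of $\ell$ at its points of differentiability positively span $\R^d$. Otherwise they would lie in a half-space, and $\ell$ would be nonincreasing in some direction, contrary to coercivity. Given $m$ and $\zeta\in\partial F_\mu(m)$, we can thus write $\zeta=\sum_it_i\nabla\ell(y_i)$, a nonempty finite sum with $t_i>0$. The function $G=\sum_it_iF_{\delta_{m+y_i}}$ is differentiable at $m$ with gradient $-\zeta$, so $m$ minimizes $F_\mu+G$. By recursivity it minimizes $F_{\mu'}+G$, that is $\zeta\in\partial F_{\mu'}(m)$. By symmetry the two convex functions have the same subdifferentials, so they differ by a constant.

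It follows that $(RA,R)$ determines $F_\mu$, and is therefore recursive. So $l$ has the form \eqref{formI} or \eqref{formII}. Under \eqref{formII}, knowing $F_\mu$ up to a constant determines the $d+1$ exponential moments, hence $R$. Then $R$ would be a function of the recursive state $RA$, contrary to Proposition \ref{state}. This leaves \eqref{formI}.
\end{proof}

\begin{Remark}\
\begin{enumerate}
\item By \eqref{entAlloc}, the only algebra of Theorem \ref{main} that arises from an OCE satisfying $(\mathcal A)$ is the product of $d$ copies of $\R$. In particular, for $d\geq2$ the Esscher allocation of Example \ref{exBasic} does not arise in this way.
\item For $d=1$, the forms \eqref{formI} and \eqref{formII} correspond to the linear plus exponential and sum of exponentials utilities, which are among the one-switch utilities of \citet{bell}.
\end{enumerate}
\end{Remark}

\section{Examples}\label{secEx}

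\subsection{A first example: two portfolios}

Let $d=2$. A two-dimensional commutative nilpotent algebra either has zero product, or has a basis $y,y^2$ with $y^3=0$. Going through \eqref{blocks}, we find that up to a linear change of coordinates there are exactly eight time consistent allocation rules. Six of them have the form $(\Ent_\gamma(X_1),\Ent_{\gamma'}(X_2))$, with $\gamma\le\gamma'$ in $\{0,1,\infty\}$. The other two are
$$\left(\log E[e^{X_1}],\ \frac{E[X_2e^{X_1}]}{E[e^{X_1}]}\right)\qquad\text{and}\qquad\Big(E[X_1],\ E[X_2]+\tfrac12\mathrm{Var}(X_1)\Big).$$

\subsection{Second example: the exponential loss with interaction}

Let $d\ge2$, and consider the loss function of \citet{kmt},
$$l(x)=\sum_{i=1}^d\frac{e^{\lambda_ix_i}-1}{\lambda_i}+\alpha e^{\lambda\cdot x},\qquad\lambda_i>0,\ \alpha\ge0.$$
It satisfies $(\mathcal A)$. For $\alpha=0$ it has the form \eqref{formI}. For $\alpha>0$ it has the form \eqref{formII}, since $\lambda_1e_1,\dots,\lambda_de_d$ and $\lambda$ are affinely independent. By Theorem \ref{oce}, its allocation is then not time consistent, however small $\alpha$ is, but the pair $(RA,R)$ is recursive.

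The recursion is explicit. Let $m=RA(X)$ and $v=\alpha E[e^{\lambda\cdot(X-m)}]$. The first order conditions read $E[e^{\lambda_i(X_i-m_i)}]=1-\lambda_iv$, and they give $R(X)=\sigma(m)-(d-1)v$. Now take any filtration $(\mathcal F_t)$, and let $m_t$ and $R_t$ be the allocation and the risk of the conditional law of $X$ given $\mathcal F_t$. With $v_t=(\sigma(m_t)-R_t)/(d-1)$, we obtain
$$(1-\lambda_iv_t)\,e^{\lambda_im_{t,i}}=E[e^{\lambda_iX_i}\mid\mathcal F_t],\qquad v_t\,e^{\lambda\cdot m_t}=\alpha E[e^{\lambda\cdot X}\mid\mathcal F_t].$$
These $d+1$ functions of $(m_t,R_t)$ are martingales, and they determine $(m_t,R_t)$. One step of the backward recursion thus consists of $d+1$ conditional expectations. For $\alpha>0$, Proposition \ref{state} shows that no recursive state of smaller dimension determines $R$.

\section{Appendix: Classical results used in the proofs}

\begin{Theorem}[Steinitz; see \citealp{grinberg}]\label{steinitz}
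Let $y_1,\dots,y_n\in\R^d$ have zero sum and norms at most $r$. They can be reordered so that all the partial sums have norm at most $dr$.
\end{Theorem}

\begin{Theorem}[Brouwer's invariance of domain]\label{domain}
If a nonempty open subset of $\R^n$ admits a continuous injection into $\R^k$, then $n\le k$.
\end{Theorem}

\begin{Theorem}[Yudin; see \citealp{schaefer}, Chapter II]\label{yudin}
Let a finite dimensional real vector space be ordered by a closed pointed convex cone. If any two elements have a supremum, then the cone is generated by a basis.
\end{Theorem}

\begin{Theorem}[\citealp{anselone}]\label{ak}
Every element of a finite dimensional translation invariant space of continuous functions on $\R^d$ is a finite sum $\sum_bp_b(x)e^{b\cdot x}$, with $b\in\C^d$ and polynomials $p_b$.
\end{Theorem}

\end{document}
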